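# Excess Shocks and Optimal Estimation in Generic Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random sample of size $T$ from a model in which $d$ observables are a smooth function of a parameter and $m\ge d$ Gaussian shocks. The function obeys an exponential growth bound but need not be invertible. Let $r_T$ be $T^2$, $T$, $T^{2/3}$, $\sqrt{T\log T}$ or $\sqrt T$ according as $m-d$ is $0$, $1$, $2$, $3$ or at least $4$. For almost every such model, in the sense of prevalence, no estimator is faster than $r_T$ on a parameter set of positive measure. At almost every parameter value we find the limit experiment at this rate. It is Poisson if $m-d\le2$ and Gaussian otherwise. With four excess shocks the model is differentiable in quadratic mean even when its support moves. If the parameter is identified and the limit experiment is nondegenerate, one simulation-based estimator attains $r_T$, and it is normal and efficient when $m-d\ge3$. Nondegeneracy is generic if $m-d\ge4$, or if $d\ge2$ and the function is proper and not onto.

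**Keywords:** Fold; Generative Model; Limit Experiment; Parameter-Dependent Support; Prevalence.

**JEL Codes:** C13; C15; C51

## 1 Introduction

A structural model usually reaches the econometrician as a map from $m$ unobserved shocks to $d$ observables. Whether classical likelihood theory applies depends on the induced density, which is seldom available. Practice therefore relies on counting. If $m<d$, the model is stochastically singular. If $m=d$, one hopes that the map is invertible. If $m>d$, the likelihood is regarded as valid but hard to compute; see Chernov [2003] and Example 2.1 of Fan and Park [2021]. A parameter-dependent support is treated as a separate difficulty and is commonly modeled by a jump in the density.

Fan and Park [2021] avoid these distinctions with minimum sliced distance estimators, which are root-$T$ normal in regular and nonregular models alike. Their work leaves the underlying questions open. Given only the map, which asymptotic theory is the right one? How fast can the parameter be estimated? When does normal inference have a cost?

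We address these questions for random samples from smooth maps of Gaussian shocks, with $m\ge d$ and an exponential growth bound. The answers are organized by the number of *excess shocks*, $k=m-d$.

**Table 1: Rates and Limit Experiments**

| $k$ | $0$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|---|
| Rate $r_T$ | $T^2$ | $T$ | $T^{2/3}$ | $\sqrt{T\log T}$ | $\sqrt T$ |
| Limit experiment | Poisson | Poisson | Poisson | Gaussian | Gaussian |

Our results hold under one explicit assumption on the map. We show that it is satisfied with probability one after an arbitrarily small random perturbation of any such map. There are four conclusions.

1. No estimator beats $r_T$ on a parameter set of positive measure. If $k\ge4$, the model is differentiable in quadratic mean, whatever its support does.
2. If $k\le3$, the limit experiment at rate $r_T$ is determined by the *folds* of the map, the simplest points at which its Jacobian loses rank.
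3. If the parameter is identified and this experiment is informative in every direction, a single estimator attains $r_T$. It uses only simulated draws and does not need to know $k$.
4. Under the same conditions, a regular, asymptotically normal estimator with rate $r_T$ exists if and only if $k\ge3$.

Generically, the experiment is informative in every direction when $k\ge4$. When $d\ge2$ or the parameter is scalar, the same is true if the map is proper and not onto, or if $k=0$ and its Jacobian determinant vanishes somewhere. For identified models in these classes, Table 1 gives the exact optimal rate.

The usual count is therefore misleading. Generic regularity is guaranteed by $d+4$ shocks and not by $d+3$. The jump model corresponds to exactly one excess shock. A model with as many shocks as observables can have rate $T^2$ although its support is all of $\mathbb R^d$.

The paper is related to three literatures. First, nonregular asymptotics are well understood once the singularity of the density is specified. Ibragimov and Has'minskii [1981, Chapters V and VI], Woodroofe [1972] and Smith [1985] treat univariate jumps and power singularities, and every rate in Table 1 occurs there in gamma-type location families. Smith [1994], Hirano and Porter [2003] and Chernozhukov and Hong [2004] treat singularities along a regression surface. These are the closest results to ours, and they all assume the form of the density. We derive it from the map. This requires controlling cusps, higher singularities and unbounded critical sets, for which no formula is available.

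Second, the normal form of a fold is classical (Whitney [1955], Golubitsky and Guillemin [1973]), and the density it produces is familiar in physics (Van Hove [1953]). Our notion of "almost every model" is the prevalence of Hunt et al. [1992]; see Anderson and Zame [2001] for its use in economics. Labouriau [2026] applies transversality to degeneracies such as a singular information matrix, whereas our concern is infinite information. For $m<d$, which we do not treat, see Arjovsky and Bottou [2017].

Third, Kaji et al. [2023] obtain efficiency by simulation in regular models. Our estimator combines the frequency simulator of Lerman and Manski [1981] with the square-root likelihood of Walker and Hjort [2001]. Its analysis follows the scheme of Ibragimov and Has'minskii [1981] for Bayes estimators.

The main tool is a localized Hellinger inequality, Lemma A.1. It starts from the integration by parts that represents scores in Malliavin calculus (Gobet [2001], Corcuera and Kohatsu-Higa [2011]). Nourdin and Nualart [2016] use that representation to control Fisher information through negative moments of a gradient. We truncate it at the scale at which the parameter change destroys the rank of the Jacobian. The resulting bound has the right order even when Fisher information is infinite.

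Section 2 gives the framework and two examples. Section 3 contains the asymptotic theory, and Section 4 verifies its assumptions for almost every model. Section 5 concludes. Proofs are in the appendices.

## 2 The General Framework and Two Examples

**Assumption 2.1.** *The data are $Y_t=L(H_t,\psi_0)\in\mathbb R^d$, $t=1,\dots,T$, where the $H_t$ are i.i.d. $N(0,I_m)$ and $k=m-d\ge0$. The point $\psi_0$ is interior to a compact convex set $\Psi\subset\mathbb R^p$. The known map $L$ is $C^\infty$. It and its first and second derivatives are bounded by $Ce^{C|x|}$ on $\mathbb R^m\times\Psi$.*

Assumption 2.1 is maintained throughout. Let $P_\psi$ be the law of $L(H,\psi)$, let $\phi$ be the density of $H$, and put $L_0=L(\cdot,\psi_0)$. Write $\mathrm{vol}_j$ for $j$-dimensional Hausdorff measure, $s_+^c$ for $s^c1\{s>0\}$, and
$$h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$$
for the squared Hellinger distance between finite measures. Define
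$$G(x,u)=DL_0(x)^\top u,\qquad \sigma(x)=\min_{u\in\mathbb S^{d-1}}|G(x,u)|.$$
Thus $G(\cdot,u)$ is the gradient of the slice $u^\top L_0$. The *critical set* is $\Sigma=\{\sigma=0\}$, and $\mathcal N=\{(x,u)\in\mathbb R^m\times\mathbb S^{d-1}:G(x,u)=0\}$.

If $\Sigma$ is Lebesgue null, the coarea formula shows that $P_{\psi_0}$ has density
$$f(y)=\int_{L_0^{-1}(y)\setminus\Sigma}\frac{\phi}{\sqrt{\det(DL_0DL_0^\top)}}\,d\mathrm{vol}_k .\tag{2.1}$$
We always use this version. Cutting off near $\Sigma$ and near infinity exhibits it as an increasing limit of smooth functions, so it is lower semicontinuous. It is positive exactly at images of noncritical points.

**Definition 2.1.** *A point $x$ is a fold if $DL_0(x)$ has rank $d-1$ and, for a unit vector $u(x)$ orthogonal to its range, the Hessian of $u(x)^\top L_0$ restricted to $\ker DL_0(x)$ is nondegenerate. Call this restricted Hessian $Q(x)$. The fold is definite if $Q(x)$ is definite, and we then choose the sign of $u(x)$ so that $Q(x)>0$.*

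The folds form a $(d-1)$-dimensional manifold $F$, which $L_0$ immerses in $\mathbb R^d$ with normal $u$. Let $\nu$ be the pullback to $F$ of surface measure; for $d=1$ it is counting measure. At a definite fold put
$$a(x)=\frac{(2\pi)^{(k+1)/2}\phi(x)}{\Gamma(\frac{k+1}2)\,\Pi(x)\sqrt{\det Q(x)}},\qquad b(x)=f(L_0(x)),\qquad \tau(x)=D_\psi L(x,\psi_0)^\top u(x),\tag{2.2}$$
where $\Pi(x)$ is the product of the nonzero singular values of $DL_0(x)$. Here $a$ is the strength of the fold, $b$ is the density contributed by other shock values, and $\tau$ is the normal velocity of the fold's image.

**Assumption 2.2.**

*(i) For each $n$ there is $C_n$ such that $\mathbb E[e^{n|H|}1\{\sigma(H)\le r\}]\le C_nr^{k+1}$ for all $r>0$.*

*(ii) Zero is a regular value of $G$, and $x$ is a fold for $\mathrm{vol}_{d-1}$-almost every $(x,u)\in\mathcal N$.*

*(iii) For $\nu$-almost every fold $x$, no other critical point has the same image. If in addition $x$ is definite, then $b(x)<\infty$ and*
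$$f(L_0(x)+su(x))=b(x)(1+o(1))+a(x)s_+^{(k-1)/2}(1+o(1))\tag{2.3}$$
*as $s\to0$ in a set of Lebesgue density one at zero.*

Part (i) makes $\Sigma$ null. Section 4 shows that all three parts are generic. They can also be checked directly.

**Example 2.1 (Auction Model).** Let $L(x,\psi)=g(\psi)+c(\psi)|x|^2/2$ with $c>0$ and $d=1$. Then $\sigma(x)=c|x|$, and Assumption 2.2 holds. The only fold is $x=0$, with $a=c^{-m/2}/\Gamma(m/2)$, $b=0$ and $\tau=\nabla g$. For $m=2$ the variable $|H|^2/2$ is exponential. This gives the winning bid in Appendix F.2.2 of Fan and Park [2021], which is thus a model with one excess shock.

**Example 2.2 (A Non-invertible Model).** Let $L(x,\psi)=(x_1,\;x_2^3+\psi x_1x_2)$ with $\psi>0$. Here $k=0$, and the support is $\mathbb R^2$ for every $\psi$. The Jacobian determinant $3x_2^2+\psi x_1$ has constant nonzero slope in $x_1$, which gives (i). At a zero of $G$ its $x$-derivative is invertible, and every critical point except the cusp at the origin is a fold. This gives (ii). Each fold shares its image with just one other point, which is noncritical, and (iii) follows. Finally $\tau=u_2x_1x_2\ne0$ on $F$, and $\mathbb E Y_{t,2}^2=15+\psi^2$ identifies $\psi$. By the results below, the optimal rate is $T^2$.

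## 3 Asymptotic Theory

Let $r_T$ be as in Table 1, and define
$$\omega(\delta)=\begin{cases}\delta^{(k+1)/2}&k\le2,\\ \delta^2\log(e+\delta^{-2})&k=3,\\ \delta^2&k\ge4.\end{cases}$$
Then $T\omega(1/r_T)\to1$, and $\omega(\delta)/\sqrt\delta$ is nondecreasing.

### 3.1 A Bound on Information

**Theorem 3.1.** *Under Assumption 2.2(i),*
$$h^2(P_\psi,P_{\psi_0})\le C\,\omega(|\psi-\psi_0|)\quad\text{for all }\psi\in\Psi .$$
*If $k\ge4$, the model is differentiable in quadratic mean at $\psi_0$.*

Call an estimator *regular at rate $r_T$* if, under $\psi_0+v/r_T$, the error $r_T(\hat\psi_T-\psi_0)-v$ has a limit law that is the same for all $v$.

**Corollary 3.1.** *(a) Suppose Assumption 2.2(i) holds at each point of a set of positive Lebesgue measure. Then no estimator satisfies $r_T(\hat\psi_T-\psi)\to0$ in $P_\psi$-probability at each point of that set.*

*(b) Suppose Assumption 2.2(i) holds and $k\le2$. Then no estimator that is regular at rate $r_T$ has a normal limit.*

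### 3.2 Limit Experiments

For $k\le3$, define the set of *visible folds* by
$$\mathcal V=\begin{cases}\{x\in F: x\text{ is definite}\}&k=0,1,\\ \{x\in F: x\text{ is definite and }b(x)=0\}&k=2,3.\end{cases}$$
When $k=0$, every fold is visible. We now define an experiment $\mathcal E$ with parameter $v\in\mathbb R^p$.

For $k\le2$, one observes a Poisson process on $\mathcal V\times\mathbb R$ whose intensity with respect to $d\nu\,ds$ is
$$\lambda_v(x,s)=b(x)1\{k=1\}+a(x)\,(s-\tau(x)^\top v)_+^{(k-1)/2}.\tag{3.1}$$
In this case put $J(v)=\iint(\sqrt{\lambda_v}-\sqrt{\lambda_0})^2\,d\nu\,ds$.

For $k\ge3$, one observes $\Delta\sim N(Iv,I)$, and we put $J(v)=v^\top Iv/4$. For $k\ge4$ the matrix $I$ is the Fisher information. For $k=3$,
$$I=\frac12\int_{\mathcal V}a\,\tau\tau^\top d\nu .\tag{3.2}$$

**Theorem 3.2.** *Under Assumption 2.2, $J$ is finite, and the experiments $(P^T_{\psi_0+v/r_T})_v$ converge weakly to $\mathcal E$. Moreover, if $\delta\to0$, $v_\delta\to v$ and $v'_\delta\to v'$, then*
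$$\frac{h^2(P_{\psi_0+\delta v_\delta},P_{\psi_0+\delta v'_\delta})}{\omega(\delta)}\to J(v-v').\tag{3.3}$$

For $k\le3$, $J(v)>0$ exactly when $\tau^\top v\neq0$ on a subset of $\mathcal V$ of positive measure. For $k=1$, (3.1) has the form found by Chernozhukov and Hong [2004]. It is one-sided where $b=0$ and two-sided where $b>0$.

### 3.3 A Simulation-Based Estimator

Partition $\mathbb R^d$ into cubes of side $T^{-3}$. Draw independent $N(0,I_m)$ shocks $\widetilde H_{ti}$ for $t\le T$ and $i\le S$, where $S\ge T^{4d+2}$. Let $N_t(\psi)$ be the number of indices $i$ for which $L(\widetilde H_{ti},\psi)$ lies in the same cube as $Y_t$. Define
$$\hat\psi_T=\frac{\int_\Psi\psi\prod_tN_t(\psi)^{1/2}\,d\psi}{\int_\Psi\prod_tN_t(\psi)^{1/2}\,d\psi},\tag{3.4}$$
with an arbitrary value if the denominator vanishes. Let $Z(v)$ be the likelihood ratio of $v$ to $0$ in $\mathcal E$, under $v=0$.

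**Theorem 3.3.** *Suppose Assumption 2.2 holds, $J(v)>0$ for all $v\ne0$, and $P_\psi\ne P_{\psi_0}$ for all $\psi\neq\psi_0$. Then $\hat\psi_T$ is regular at rate $r_T$, and*
$$r_T(\hat\psi_T-\psi_0)\xrightarrow{d}\frac{\int vZ(v)^{1/2}dv}{\int Z(v)^{1/2}dv}.$$
*For $k\ge3$ this limit is $N(0,I^{-1})$, so the estimator is efficient.*

**Remark 3.1.** Under these conditions with $k\le3$, any estimator with a nondegenerate root-$T$ limit has zero relative efficiency. This includes the minimum sliced distance estimators when their limit is nondegenerate. The purpose of (3.4) is to show that simulation loses nothing in rate. Its simulation size is polynomial in $T$ but is not meant for practice.

## 4 Verification of the Assumptions for Almost Every Model

Enumerate the open balls in $\mathbb R^m$ with rational centers and radii as $U_1,U_2,\dots$. Let $U_j'$ be the concentric closed ball of twice the radius. Take smooth $\chi_j:\mathbb R^m\to[0,1]$, equal to one on $U_j$ and supported in the interior of $U_j'$. Take $c_j>0$ with $\sum_jc_j\|\chi_j\|_{C^{j+2}}<\infty$, and put
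$$\Xi(x,\psi)=Ax+\sum_jc_j\chi_j(x)(\beta_j+B_j\psi),$$
where all entries of $A$, $\beta_j$ and $B_j$ are independent standard normal variables.

**Definition 4.1.** *A property holds for almost every model if, for every $L$ satisfying Assumption 2.1 and every $\epsilon>0$, it holds for $L+\epsilon\Xi$ with probability one.*

The perturbed map satisfies Assumption 2.1 almost surely, and it has the same shocks and observables as $L$.

**Theorem 4.1.** *Fix an interior point $\psi_0$. Almost every model has the following properties.*

*(a) Assumption 2.2 holds.*

*(b) Let $k\le3$. Then $\nu(\mathcal V)>0$ if $L_0$ is proper and not onto, or if $k=0$ and $\Sigma\ne\emptyset$.*

*(c) $J(v)>0$ for all $v\ne0$ if $k\ge4$. The same holds if $k\le3$, $\nu(\mathcal V)>0$, and either $d\ge2$ or $p=1$.*

By Fubini's theorem, almost every model has these properties at almost every $\psi_0$. The next result gives a class in which the hypothesis of (b) survives every perturbation.

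**Corollary 4.1.** *Suppose $d\ge2$ or $p=1$. Suppose also that, for some $u$ and every $\psi$, $u^\top L(x,\psi)/|x|\to\infty$ as $|x|\to\infty$. Then with probability one, in the model $L+\epsilon\Xi$, the estimator (3.4) attains $r_T$ at almost every identified parameter value, and no estimator is faster on a set of positive measure.*

Indeed, $\Xi$ grows at most linearly, so the perturbed map is proper and its image lies in a half-space. Theorem 4.1, Theorem 3.3 and Corollary 3.1 then apply. For $k\le3$, (3.3) shows that these models are not differentiable in quadratic mean at almost any parameter value. Hence the threshold of four excess shocks is sharp in every dimension $d$.

## 5 Concluding Remarks

For generic smooth models with i.i.d. Gaussian shocks and $m\ge d$, the number of excess shocks bounds the rate of estimation. With fewer than four excess shocks, the visible folds decide whether the bound is reached. We have not determined the slower rates in directions with $J(v)=0$. We have also not treated dependent data or covariates with an unspecified distribution. Finally, economic restrictions can make a model nongeneric, and Assumption 2.2 must then be checked as in Section 2.

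## References

R. Anderson and W. Zame. Genericity with infinitely many parameters. *Advances in Theoretical Economics*, 1, 2001.

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

M. Chernov. Comment on "Iterative and recursive estimation in structural nonadaptive models." *Journal of Business and Economic Statistics*, 21, 2003.

V. Chernozhukov and H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 72, 2004.

J. M. Corcuera and A. Kohatsu-Higa. Statistical inference and Malliavin calculus. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

Y. Fan and H. Park. Minimum sliced distance estimation in structural models. Working paper, 2021. See also arXiv:2412.05621.

E. Gobet. Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli*, 7, 2001.

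M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

K. Hirano and J. Porter. Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, 71, 2003.

B. Hunt, T. Sauer, and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27, 1992.

I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

T. Kaji, E. Manresa, and G. Pouliot. An adversarial approach to structural estimation. *Econometrica*, 91, 2023.

R. Labouriau. Notes on transversality and statistical degeneracies in distributional models. arXiv:2605.05656, 2026.

L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

S. Lerman and C. Manski. On the use of simulated frequencies to approximate choice probabilities. In *Structural Analysis of Discrete Data with Econometric Applications*, 1981.

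I. Nourdin and D. Nualart. Fisher information and the fourth moment theorem. *Annales de l'IHP Probabilités et Statistiques*, 52, 2016.

R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, 72, 1985.

R. L. Smith. Nonregular regression. *Biometrika*, 81, 1994.

H. Strasser. *Mathematical Theory of Statistics*. de Gruyter, 1985.

L. Van Hove. The occurrence of singularities in the elastic frequency distribution of a crystal. *Physical Review*, 89, 1953.

S. Walker and N. L. Hjort. On Bayesian consistency. *Journal of the Royal Statistical Society B*, 63, 2001.

H. Whitney. On singularities of mappings of Euclidean spaces I. *Annals of Mathematics*, 62, 1955.

M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 43, 1972.

## A Preliminary Lemmas

The function $h^2$ is jointly convex and homogeneous, hence subadditive over sums of measures. For probability measures it is also subadditive over products, and $h$ dominates total variation.

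Let $w(x)=c_0\exp(c_0\sqrt{1+|x|^2})$, with $c_0\ge1$ so large that the first and second derivatives of $L$ have norm at most $w/(1+|x|)$. Put $\bar\sigma=\sigma/w$. Then $\bar\sigma$ is Lipschitz and $\bar\sigma\le1/(1+|x|)$. For $\zeta:\mathbb R^m\to[0,1]$, let $P_\psi^\zeta$ be the image of $\zeta^2\phi\,dx$ under $L(\cdot,\psi)$.

### A.1 A Localized Hellinger Inequality

**Lemma A.1.** *There is $C$ such that, for all Lipschitz $\zeta$ and all $\psi\in\Psi$ with $0<\delta=|\psi-\psi_0|\le1/4$,*
$$h^2(P^\zeta_\psi,P^\zeta_{\psi_0})\le C\,\mathbb E\big[(\zeta^2+\bar\sigma^2|\nabla\zeta|^2)\min(1,\delta^2\bar\sigma^{-4})\big].$$

*Proof.* **Step 1: Truncation.** Let $r=\sqrt\delta$ and $\eta=\min\{1,(\bar\sigma/r-1)_+\}$. The measure $\zeta^2(1-\eta^2)\phi\,dx$ has mass at most $\mathbb E[\zeta^21\{\bar\sigma\le2r\}]$. Its contribution to $h^2$ is at most twice this mass, which is within the stated bound. It remains to treat $\rho^2dx$, where $\rho=\zeta\eta\sqrt\phi$ vanishes outside the compact set $\{\bar\sigma\ge r\}$.

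**Step 2: Lifting the parameter change.** For $t\in[0,1]$ put $L_t=L(\cdot,\psi_0+t(\psi-\psi_0))$. On $\{\bar\sigma\ge r\}$ the least singular value of $M=DL_t$ is at least $\sigma-\delta w\ge\sigma/2$. Put $M^+=M^\top(MM^\top)^{-1}$ and $V=M^+\partial_tL_t$, so that $DL_t\,V=\partial_tL_t$. The identity
$$dM^+=-M^+(dM)M^++(I_m-M^+M)(dM)^\top(MM^\top)^{-1}$$
gives the second of the following bounds, and the other two are immediate:
$$|V|\le\frac{C\delta}{\bar\sigma},\qquad|\operatorname{div}V|\le\frac{C\delta}{\bar\sigma^2},\qquad|\nabla\rho|\le C\sqrt\phi\Big(|\nabla\zeta|+\frac\zeta{\bar\sigma}\Big).$$
Therefore $n_t=\|V\cdot\nabla\rho+\tfrac12\rho\operatorname{div}V\|_{L^2}$ satisfies
$$n_t^2\le C\,\mathbb E\big[(\zeta^2+\bar\sigma^2|\nabla\zeta|^2)\,\delta^2\bar\sigma^{-4}1\{\bar\sigma\ge r\}\big].$$

**Step 3: Integration by parts.** We show that the images of $\rho^2dx$ under $L_0$ and $L_1$ are within Hellinger distance $\int_0^1n_t\,dt$. By mollification we may take $\rho$ smooth, with compact support on which every $DL_t$ has full rank. The image density $g_t(y)$ is then smooth in $(t,y)$. For a smooth test function $\varphi$,
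$$\int\varphi\,\partial_tg_t=\int\rho^2\,V\cdot\nabla(\varphi\circ L_t)=-2\int\varphi(L_t)\,\rho\,\big(V\cdot\nabla\rho+\tfrac12\rho\operatorname{div}V\big)\le2n_t\Big(\int\varphi^2g_t\Big)^{1/2}.$$
The choice $\varphi=\partial_tg_t/(g_t+\epsilon)$ gives $\|\partial_t\sqrt{g_t+\epsilon}\|_{L^2}\le n_t$. Integrate over $t$ and let $\epsilon\to0$. □

For closed $E\subset\mathbb R^m$ define
$$\mathfrak m(E)=\limsup_{r\to0}r^{-(k+1)}\Pr(\bar\sigma(H)\le r,\ H\in E).$$

**Lemma A.2.** *Suppose Assumption 2.2(i) holds. The constants below do not depend on $E$ or $\zeta$.*

*(a) $\mathbb E[(1+|H|)1\{\bar\sigma\le r\}]\le Cr^{k+1}$. The Lebesgue-singular part of $P_\psi$ has mass at most $C|\psi-\psi_0|^{k+1}$.*

*(b) If $k\le3$ and a Lipschitz $\zeta$ vanishes outside $E$, then*
$$\limsup_{\psi\to\psi_0}\frac{h^2(P_\psi^\zeta,P^\zeta_{\psi_0})}{\omega(|\psi-\psi_0|)}\le C\,\mathfrak m(E).$$

*(c) If Assumption 2.2(ii) also holds, then for $R\ge1$,*
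$$\mathfrak m(E)\le C/R+C_R\,\mathrm{vol}_{d-1}\{(x,u)\in\mathcal N:x\in E,\ |x|\le R\}.$$

*Proof.* (a) The event $2^j\le w<2^{j+1}$ contributes at most
$$2^{-j(k+2)}\,\mathbb E[w^{k+3}1\{\sigma\le2^{j+1}r\}]\le C2^{-j}r^{k+1}.$$
Sum over $j\ge0$. The singular part of $P_\psi$ comes from critical points of $L(\cdot,\psi)$, and these satisfy $\bar\sigma\le|\psi-\psi_0|$.

(b) Given $\epsilon>0$, choose $r_0$ such that $r_0|\nabla\zeta|\le1$ and $\Pr(\bar\sigma\le r,H\in E)\le(\mathfrak m(E)+\epsilon)r^{k+1}$ for $r\le r_0$. We have
$$\min(1,\delta^2\bar\sigma^{-4})=\int_{\sqrt\delta}^\infty4\delta^2r^{-5}1\{\bar\sigma\le r\}\,dr.$$
Hence the bound of Lemma A.1 is at most $C(\mathfrak m(E)+\epsilon)\,\delta^2\int_{\sqrt\delta}^{r_0}r^{k-4}dr+O(\delta^2)$. Divide by $\omega(\delta)$.

(c) By (a), the region $|x|>R$ contributes at most $C/R$. Let $\varsigma$ be the uniform distribution on the sphere. If $|G(x,u_0)|\le r\le1$, then $|G(x,u)|\le2r$ whenever $|u-u_0|\le r/(1+\|DL_0(x)\|)$. Thus
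$$1\{\sigma(x)\le r\}\le C\Big(\frac{1+\|DL_0(x)\|}{r}\Big)^{d-1}\varsigma\{u:|G(x,u)|\le2r\}.\tag{A.1}$$
On $|x|\le R$ the function $w$ is bounded. Cover the compact set $\mathcal N\cap\{|x|\le R\}$ by finitely many charts in which $G$ is the projection on the last $m$ coordinates. Since $E$ is closed, Fubini's theorem in these charts shows that the measure of $\{x\in E,\ |x|\le R,\ |G|\le r\}$, divided by $r^m$, has upper limit at most $C_R$ times the stated volume. Now use $m-(d-1)=k+1$. □

### A.2 The Contribution of a Fold

**Lemma A.3.** *Let $x_0$ be a fold. Near $L_0(x_0)$ use the coordinates $(\xi,s)$ given by $y=L_0(\xi)+su(\xi)$, $\xi\in F$. For $\psi$ near $\psi_0$ there are coordinates $x=X_\psi(\xi,z)$, $z\in\mathbb R^{k+1}$, on a neighborhood of $x_0$, smooth in $\psi$ and with $X_{\psi_0}(\xi,0)=\xi$, in which $L(\cdot,\psi)$ is*
$$(\xi,z)\mapsto(\xi,\ \gamma(\xi,\psi)+q(z)),\qquad q(z)=\sum_i\pm z_i^2 .$$
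*Here $\gamma(\xi,\psi_0)=0$. If the fold is definite, then $q(z)=|z|^2$ and $\nabla_\psi\gamma(\xi,\psi_0)=\tau(\xi)$.*

*Proof.* The $\xi$-component of $L(\cdot,\psi)$ is a submersion near $x_0$. At $\psi_0$, the $s$-component restricted to the fiber over $\xi$ has a critical point at $\xi$, with value zero and Hessian $Q(\xi)$. Apply the Morse lemma with parameters $(\xi,\psi)$. Differentiating the critical value in $\psi$ and using $u^\top DL_0=0$ gives $\tau$. □

We call such a neighborhood a *fold chart*. At an indefinite fold the cone $q=0$ contains noncritical points, so $f>0$ at its image. If $k=1$, the integral (2.1) over this cone diverges, so $f=\infty$ there. By lower semicontinuity, we may take indefinite charts so small that $f$ is bounded away from zero on their target neighborhoods.

Fix positive weights $\alpha_1,\dots,\alpha_N$ with sum one, and put
$$\Phi(f_1,\dots,f_N)=\sum_j\alpha_jf_j-\prod_jf_j^{\alpha_j}.$$
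This function is nonnegative, convex and homogeneous, and it vanishes on the diagonal. Writing $\mathrm{Var}_\alpha$ for the variance over $j$ under these weights, we have
$$\Phi(1+e_1,\dots,1+e_N)=\tfrac12\mathrm{Var}_\alpha(e_j)+o(|e|^2).\tag{A.2}$$
By homogeneity and compactness, $\Phi\le C\sum_j(\sqrt{f_j}-\sqrt{f_0})^2$ for any $f_0\ge0$. Consequently, if $f\ge g_0$,
$$\Phi\big((f+g_j-g_0)_j\big)\le C\sum_j\min\Big\{(\sqrt{g_j}-\sqrt{g_0})^2,\ \frac{(g_j-g_0)^2}{f}\Big\}.\tag{A.3}$$

Let $\delta\to0$ and $\psi_j=\psi_0+\delta v_{j,\delta}$, where $v_{j,\delta}\to v_j$. For $x\in\mathcal V$ and $c\in[0,1]$ define
$$\Upsilon(x,c)=\begin{cases}\int\Phi\big((\lambda_0+c(\lambda_{v_j}-\lambda_0))_j\big)(x,s)\,ds&k\le2,\\ \frac14c^2a(x)\,\mathrm{Var}_\alpha(\tau(x)^\top v_j)&k=3.\end{cases}$$
By convexity, $0\le\Upsilon(x,c)\le\Upsilon(x,1)$.

**Lemma A.4.** *Suppose Assumption 2.2 holds and $k\le3$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth with compact support in a fold chart, and let $g_j$ be the density of $P^\chi_{\psi_j}$ for $j=0,\dots,N$. Then*
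$$\frac1{\omega(\delta)}\int\Phi\big((f+g_j-g_0)_j\big)\,dy\to\int_{\mathcal V}\Upsilon(x,\chi^2(x))\,d\nu(x).$$

*Proof.* By homogeneity we may take densities with respect to $d\nu(\xi)\,ds$. This multiplies $f$ by a smooth positive factor equal to one at $s=0$, so (2.3) remains valid. Write $\chi^2\phi\,dx=\rho(\xi,z,\psi)^2\,d\nu(\xi)\,dz$, with $\rho$ smooth and compactly supported. Put $\gamma_j=\gamma(\xi,\psi_j)$, which is $O(\delta)$ uniformly in $\xi$.

**Step 1: Indefinite folds.** By stationary phase, $\int e^{i\ell q(z)}\rho^2dz$ and its $\psi$-derivative are $O((1+|\ell|)^{-(k+1)/2})$, uniformly in $\xi$. Plancherel's theorem in $s$ gives
$$\|g_j-g_0\|_{L^2}^2\le C\int\min\{1,\delta^2(1+|\ell|)^2\}(1+|\ell|)^{-(k+1)}d\ell .$$
This is $O(\delta)$, $O(\delta^2\log(1/\delta))$ and $O(\delta^2)$ for $k=1,2,3$ respectively. Since $f$ is bounded below, (A.3) gives the limit zero for $k=2,3$.

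For $k=1$, fix $K$. By lower semicontinuity, $f\ge K$ on some strip $|s|\le\epsilon$. The strip contributes at most $C\delta/K$. Outside it, $g_j-g_0=O(\delta)$ uniformly, which contributes $O(\delta^2)$. Letting $K\to\infty$ again gives zero.

**Step 2: Definite folds.** Put $\kappa=(k-1)/4$. Polar coordinates give
$$g_j(\xi,s)=(s-\gamma_j)_+^{2\kappa}\,M(\xi,s-\gamma_j,\psi_j)^2,\qquad M(\xi,s,\psi)^2=\tfrac12\int_{\mathbb S^k}\rho(\xi,\sqrt{s_+}\,e,\psi)^2d\mathrm{vol}_k(e).\tag{A.4}$$
Being an $L^2$ norm, $M$ is Lipschitz in $(\sqrt{s_+},\psi)$. The Jacobian of $X_{\psi_0}$ at $z=0$ is $2^{(k+1)/2}/(\Pi\sqrt{\det Q})$, so $M(\xi,0,\psi_0)^2=\chi^2a$.

Let $K$ be large. All the $g_j$ vanish on $s\le-K\delta$. On $s\ge K\delta$, (A.4) yields
$$|\sqrt{g_j}-\sqrt{g_0}|\le C\delta s^{\kappa-1},\tag{A.5}$$
with $C$ independent of $K$.

**Step 3: The case $k\le2$.** Here $\omega(\delta)=\delta^{2\kappa+1}$ and $2\kappa<1$. By (A.3) and (A.5), the region $|s|>K\delta$ contributes at most $CK^{2\kappa-1}\omega(\delta)$. On the rest substitute $s=\delta\tilde s$. Since $2\kappa>-1$,
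$$\delta^{-2\kappa}g_j(\xi,\delta\tilde s)\to\chi^2a\,(\tilde s-\tau^\top v_j)_+^{2\kappa}\quad\text{in }L^1(|\tilde s|\le K),$$
where $v_0=0$. By (2.3), $\delta^{-2\kappa}f(\xi,\delta\tilde s)$ converges in measure to $\lambda_0$ on $\mathcal V$ and to $\infty$ off $\mathcal V$.

The rescaled integrand therefore converges in measure to the integrand of $\Upsilon(\xi,\chi^2)$ on $\mathcal V$. Off $\mathcal V$ it converges to zero, by the second bound in (A.3). The first bound in (A.3) makes it uniformly integrable. Let $\delta\to0$ and then $K\to\infty$.

**Step 4: The case $k=3$.** Now $2\kappa=1$, and the regions $|s|\le K\delta$ and $s\ge1$ contribute $O(\delta^2)$. On the rest substitute $s=\delta^\theta$ with $0<\theta<1$. The contribution of this region equals $\delta^2\log(1/\delta)$ times the integral of $s\Phi/\delta^2$ with respect to $d\nu\,d\theta$. This integrand is bounded, by (A.3) and (A.5).

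For fixed $\theta$, (A.4) gives $(g_j-g_0)/\delta\to-\chi^2a\,\tau^\top v_j$. A set of density zero at the origin has $ds/s$-measure $o(\log(1/\delta))$ in $[\delta,1]$. Hence (2.3) shows that $f/s$ converges in measure to $a$ on $\mathcal V$ and to $\infty$ off $\mathcal V$. By (A.2) and (A.3),
$$s\Phi/\delta^2\to\tfrac12\chi^4a\,\mathrm{Var}_\alpha(\tau^\top v_j)\,1_{\mathcal V}\quad\text{in measure}.$$
Since $\omega(\delta)\sim2\delta^2\log(1/\delta)$, bounded convergence completes the proof. □

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

It suffices to prove the bound near $\psi_0$. For $k\le3$, apply Lemma A.2(a) and (b) with $\zeta=1$.

Let $k\ge4$, so that $\mathbb E\bar\sigma^{-4}<\infty$. By mollifying $\bar\sigma$, choose smooth $\chi,\zeta$ with $\chi^2+\zeta^2=1$ such that $\chi$ has compact support off $\Sigma$, $\zeta=0$ on $\{\bar\sigma\ge\epsilon\}$, and $|\nabla\zeta|\le C/\epsilon$. Put $\widetilde P_\psi=P_\psi^\chi+P_{\psi_0}^\zeta$. Lemma A.1 gives
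$$h(P_\psi,\widetilde P_\psi)\le\eta_\epsilon|\psi-\psi_0|,\qquad\eta_\epsilon^2=C\,\mathbb E[\bar\sigma^{-4}1\{\bar\sigma\le\epsilon\}]\to0 .$$

The density of $\widetilde P_\psi$ is $f+g_\psi-g_{\psi_0}$, where $g$ is smooth in $(y,\psi)$. For $\psi$ near $\psi_0$, the support of $g_\psi$ lies in a fixed compact set on which $f$ is bounded below. So the root density of $\widetilde P_\psi$ is differentiable in $L^2$ at $\psi_0$, with derivative $D_\epsilon=\nabla_\psi g/(2\sqrt f)$.

Comparing two values of $\epsilon$ gives $\|v^\top(D_\epsilon-D_{\epsilon'})\|_{L^2}\le(\eta_\epsilon+\eta_{\epsilon'})|v|$. Thus $D_\epsilon$ converges. Its limit vanishes on $\{f=0\}$ and is the $L^2$ derivative of the root density of $P_\psi$. The singular part of $P_\psi$ has mass $o(|\psi-\psi_0|^2)$ by Lemma A.2(a). This is differentiability in quadratic mean, and the bound follows. □

### B.2 Proof of Corollary 3.1

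(a) By Theorem 3.1, there are a subset $\Psi_1$ of positive measure and a small vector $v\neq0$ such that $Th^2(P_\psi,P_{\psi+v/r_T})\le1/4$ on $\Psi_1$ for all large $T$. Put $\pi_T(\psi)=\Pr_\psi(r_T|\hat\psi_T-\psi|\ge|v|/2)$. Then
$$\pi_T(\psi)+\pi_T(\psi+v/r_T)\ge1/2 .$$
Integrate over $\Psi_1\cap(\Psi_1-v/r_T)$, whose measure tends to that of $\Psi_1$. It follows that $\int_{\Psi_1}\pi_T\not\to0$, so $\pi_T$ cannot tend to zero pointwise.

(b) Let $W$ have the limit law. Test $0$ against $v$ by rejecting when $r_T|\hat\psi_T-\psi_0|\ge|v|/2$. The two error probabilities sum to at least half the squared Hellinger affinity of the product measures. Theorem 3.1 therefore gives
$$2\Pr(|W|\ge|v|/2)\ge\tfrac12\exp(-C|v|^{(k+1)/2})\quad\text{for all }v.$$
Since $(k+1)/2<2$, the law of $W$ is not normal. □

### B.3 Proof of Theorem 3.2

For $k\ge4$ the claims are standard consequences of differentiability in quadratic mean. Let $k\le3$.

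We use two facts from Strasser [1985] and Le Cam [1986]. First, weak convergence of experiments is equivalent to convergence of the Hellinger transforms $\int\prod_jdP_j^{\alpha_j}$ for all finite parameter sets and all weights. Second, the transform of Poisson processes with intensities $\lambda_j$ is $\exp\{-\int\Phi((\lambda_j)_j)\}$. For the Gaussian shift, direct calculation gives $\exp\{-\frac12\mathrm{Var}_\alpha(I^{1/2}v_j)\}$, with variances summed over coordinates.

So the transform of $\mathcal E$ is $e^{-\mathcal J}$, where $\mathcal J=\int_{\mathcal V}\Upsilon(x,1)\,d\nu$. We show that the transform of $(P^n_{\psi_j})_j$ tends to $e^{-\mathcal J}$ whenever $n\omega(\delta)\to1$, allowing $\mathcal J=\infty$ for the moment.

**Step 1: Selecting folds.** Fix an integer $R$. The set $\mathcal N\cap\{|x|\le R\}$ has finite volume. Over $F$ the projection $(x,u)\mapsto x$ is a smooth two-sheeted covering. By Assumption 2.2, almost all of this set therefore lies over folds satisfying (iii).

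Choose finitely many disjoint compact sets $F_i$ of such folds, each inside one fold chart, so that the part of $\mathcal N\cap\{|x|\le R\}$ not lying over them has volume at most $2^{-R}/(1+C_R)$. By (iii), the compact sets $L_0(F_i)$ are disjoint.

Choose smooth functions with $\zeta^2+\sum_i\chi_i^2=1$ and $\chi_i=1$ near $F_i$. Take their supports so small that each $\chi_i$ is supported in its chart and, for $\psi$ near $\psi_0$, the $P_\psi^{\chi_i}$ live on fixed disjoint sets. Lemma A.2(c) gives $\mathfrak m(\operatorname{supp}\zeta)\le C/R$.

**Step 2: Freezing the remainder.** Define the probability measures $\widetilde P_\psi=P_{\psi_0}^\zeta+\sum_iP_\psi^{\chi_i}$. By Lemma A.2(b),
$$\limsup h^2(P^n_{\psi_j},\widetilde P^n_{\psi_j})\le C/R.\tag{B.1}$$
The transform of one observation is $1-\int\Phi$. The supports are disjoint and $\Phi$ vanishes on the diagonal, so Lemma A.4 shows that the transform of $(\widetilde P^n_{\psi_j})_j$ tends to $e^{-\mathcal J_R}$, where
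$$\int_{\mathcal V\cap\bigcup_iF_i}\Upsilon(x,1)\,d\nu\le\mathcal J_R\le\mathcal J.$$

**Step 3: Removing the approximation.** By the Borel–Cantelli lemma, almost every fold lies in $\bigcup_iF_i$ for all large $R$. Fatou's lemma gives $\mathcal J_R\to\mathcal J$. For probability densities, Hölder's inequality gives
$$\Big|\int\prod_jp_j^{\alpha_j}-\int\prod_j\tilde p_j^{\alpha_j}\Big|\le\sum_j\|p_j-\tilde p_j\|_{L^1}^{\alpha_j}.$$
Together with (B.1), this proves the claimed convergence on letting $R\to\infty$.

Taking $N=2$ with equal weights gives (3.3). Theorem 3.1 then shows that $J$ is finite. Taking $n=T$ and $\delta=1/r_T$ gives the weak convergence. □

### B.4 Proof of Theorem 3.3

Let $\bar P_\psi$ spread the $P_\psi$-mass of each cube uniformly over that cube. Define $\widehat P_{t,\psi}$ in the same way from the simulated frequencies of batch $t$.

**Step 1: Discretization.** Let $\psi=\psi_0+\delta v_\delta$, where $1/r_T\le\delta\to0$ and $v_\delta\to v$. Let $P_{\psi,z}$ be $P_\psi$ translated by $z$. Apply Jensen's inequality on each cube to the absolutely continuous part, and Lemma A.2(a) to the singular part. This gives
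$$h^2(\bar P_\psi,P_\psi)\le2^d\sup_{|z|_\infty\le T^{-3}}h^2(P_{\psi,z},P_\psi)+O(\delta^{k+1}).$$
The model $L(x,\psi)+z$, with parameter $(\psi,z)$, satisfies Assumptions 2.1 and 2.2 at $(\psi_0,0)$. Since $T^{-3}=o(\delta)$, (3.3) for that model yields
$$h^2(\bar P_\psi,P_\psi)=o(\omega(\delta)).\tag{B.2}$$

**Step 2: Simulation.** A cube of probability $\pi$ contributes at most $\min(1/S,2\pi)$ to $\mathbb E h^2(\widehat P_{t,\psi},\bar P_\psi)$. Only $O(T^{4d})$ cubes meet $[-T,T]^d$. The others have total probability $O(T^{-2})$ by Assumption 2.1. Thus, uniformly in $\psi$,
$$\mathbb E h^2(\widehat P_{t,\psi},\bar P_\psi)=O(T^{-2}).\tag{B.3}$$

**Step 3: Separation.** There is $c>0$ such that, for all large $T$,
$$h^2(\bar P_\psi,P_{\psi_0})\ge c\,\omega(|\psi-\psi_0|)\quad\text{whenever }|\psi-\psi_0|\ge1/r_T.\tag{B.4}$$
Otherwise the ratio tends to zero along a sequence $\psi_T\to\psi^*$. If $\psi^*\ne\psi_0$, then $\bar P_{\psi_T}$ converges weakly to $P_{\psi^*}$, contradicting identification. If $\psi^*=\psi_0$, pass to a subsequence along which the direction of $\psi_T-\psi_0$ converges to $v$. By (B.2) and (3.3) the ratio tends to $J(v)>0$, again a contradiction.

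**Step 4: The limit.** Let the data have law $Q_T=P_{\psi_0+v_0/r_T}$ for a fixed $v_0$. For $\psi=\psi_0+v/r_T\in\Psi$ put
$$W_T(v)=\prod_t\Big(\frac{d\widehat P_{t,\psi}}{dQ_T}(Y_t)\Big)^{1/2},\qquad Z_T(v)=\prod_t\frac{dP_\psi}{dQ_T}(Y_t),$$
using derivatives of absolutely continuous parts. Set $W_T(v)=0$ for other $v$. The Lebesgue-singular part of $Q_T$ has mass $o(1/T)$. So, with probability tending to one, $W_T$ is proportional to the weight in (3.4).

We have $\mathbb EW_T(v)^2\le1$. By (B.2) and (B.3),
$$\mathbb E|W_T(v)-Z_T(v)^{1/2}|^2\le T\,\mathbb E h^2(\widehat P_{1,\psi},P_\psi)\to0.$$
The experiment $\mathcal E$ is shift invariant; in the Poisson case, translate $s$ by $\tau^\top v_0$. By Theorem 3.2, the finite-dimensional distributions of $W_T(v)$ converge to those of $Z(v-v_0)^{1/2}$. Also, by (3.3),
$$\limsup_T\mathbb E|W_T(v)-W_T(v')|^2\le J(v-v'),\tag{B.5}$$
and $J(v)\to0$ as $v\to0$ by Theorem 3.1. Finally, independence across $t$, Jensen's inequality, (B.4) and the monotonicity of $\omega(\delta)/\sqrt\delta$ give
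$$\mathbb EW_T(v)\le\exp\{-\tfrac T2h^2(\bar P_\psi,Q_T)\}\le Ce^{-c|v|^{1/2}}.\tag{B.6}$$

By Fatou's lemma the limit process obeys (B.5) and (B.6), so it has a measurable version. By (B.6), the integrals of $W_T$ and $vW_T$ outside a large ball are uniformly small in mean. By (B.5) and bounded convergence, their integrals over the ball are approximated in mean by Riemann sums, as $T\to\infty$ and then the mesh tends to zero. The two integrals therefore converge jointly in law.

The limiting denominator is positive almost surely, because $\mathbb E|Z(v)^{1/2}-1|^2\le J(v)\to0$ as $v\to0$. Hence $r_T(\hat\psi_T-\psi_0)-v_0$ has the stated limit for every $v_0$. For $k\ge3$ we have $Z(v)^{1/2}=\exp(v^\top\Delta/2-v^\top Iv/4)$, and the ratio equals $I^{-1}\Delta$. □

## C Proofs in Section 4

We prove Theorem 4.1. The scale $\epsilon$ plays no role, so take $\epsilon=1$ and let $L$ denote the perturbed map. Put $\beta_j'=\beta_j+B_j\psi_0$. Then $L_0$ depends only on $A$ and the $\beta'_j$, which are independent and have Lebesgue densities. Given these, the $B_j$ are independent nondegenerate Gaussian matrices. The exceptional sets below are Borel in the coefficients and the points involved, so Fubini's theorem applies.

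### C.1 Verification of Assumption 2.2(i)

Condition on the $\beta_j'$ and write $L_0(x)=\widetilde L(x)+Ax$. The set
$$\mathcal A_{x,u}=\{A':(D\widetilde L(x)+A')^\top u=0\}$$
is an affine space of dimension $m(d-1)$. Its Frobenius distance from $A$ is $|G(x,u)|$. For fixed $n$, define a locally finite measure on matrices by
$$\mu(\mathcal B)=\int\mathbb E\big[e^{n|H|}\,\mathrm{vol}_{m(d-1)}(\mathcal B\cap\mathcal A_{H,u})\big]\,d\varsigma(u).$$
This measure does not depend on $A$. If $|G(x,u)|\le2r$, the ball $\mathcal B(A,3r)$ contains a disc of radius $r$ in $\mathcal A_{x,u}$. Therefore
$$\int\mathbb E\big[e^{n|H|}1\{|G(H,u)|\le2r\}\big]\,d\varsigma(u)\le Cr^{-m(d-1)}\mu(\mathcal B(A,3r)).$$

By the differentiation theorem for locally finite measures, $\mu(\mathcal B(A,3r))=O(r^{md})$ for almost every $A$. The left side is then $O(r^m)$, simultaneously for all integers $n$. Now apply (A.1), absorbing $(1+\|DL_0\|)^{d-1}$ into the exponential weight. This gives (i) for $r\le1$, and the case $r>1$ is trivial.

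### C.2 Verification of Assumption 2.2(ii)

Let $\mathcal M=\{(x,u,A):G(x,u)=0\}$. In terms of $M=D\widetilde L(x)+A$, it is the vector bundle $\{(x,u,M):M^\top u=0\}$. Since $G$ is a submersion in $A$, a point of $\mathcal M$ is regular for the projection to $A$ exactly when $D_{(x,u)}G$ is onto. By Sard's theorem, zero is a regular value of $G$ for almost every $A$.

At a regular point, the Hessian $W=D^2(u^\top\widetilde L)(x)$ has rank at least $m-(d-1)=k+1$. Fix $(x,u)$ for which $W$ has such a rank. Express $M$ in a basis of $u^\perp$ as a $(d-1)\times m$ matrix $M_1$. Then $x$ is a fold exactly when
$$\det\begin{pmatrix}W&M_1^\top\\M_1&0\end{pmatrix}\ne0.$$
This polynomial in $M_1$ is not identically zero: let $\ker M_1$ be spanned by $k+1$ orthogonal eigenvectors of $W$ with nonzero eigenvalues. So the regular points that are not folds form a null subset of $\mathcal M$. Fubini's theorem in charts for the projection shows that they are null in the fiber $\mathcal N$ for almost every $A$.

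### C.3 Verification of Assumption 2.2(iii)

Fix $j$, and condition on $A$ and all $\beta'_i$ with $i\ne j$. Varying $\beta_j'$ translates $L_0$ on $U_j$. It changes neither the folds in $U_j$, nor $u$ and $\nu$ on them, nor $L_0$ outside $U_j'$.

Let $f_j$ be the integral (2.1) restricted to $x\notin U_j'$. Fix a unit vector $u$. Almost every $y\in\mathbb R^d$ has the following two properties.

- It is not the image of a critical point outside $U_j'$. This is Sard's theorem.
- We have $f_j(y)<\infty$, and $f_j(y+su)=f_j(y)(1+o(1))$ as $s\to0$ in a set of density one.

The second property follows from Lebesgue's density theorem on lines parallel to $u$. Apply it to $f_j$ where $f_j>0$, and to the set $\{f_j=0\}$ elsewhere.

Since $\beta_j'$ has a density, Fubini's theorem shows that, almost surely, both properties hold with $y=L_0(x)$ and $u=u(x)$ for $\nu$-almost every fold $x\in U_j$. Intersect these events over $j$.

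Every fold lies in some $U_j$ for which $U_j'$ is contained in a fold chart. In that chart, distinct critical points have distinct images. For a definite fold $x\in U_j$, the calculation (A.4) shows that $U_j'$ contributes $a(x)s_+^{(k-1)/2}(1+o(1))$ to $f(L_0(x)+su(x))$, and nothing at $s=0$. Hence $b(x)=f_j(L_0(x))$, and (iii) follows. This completes part (a).

### C.4 Proof of Parts (b) and (c)

**Part (b).** If $k=0$ and $\Sigma\neq\emptyset$, then $\mathcal N$ is a nonempty manifold. By Assumption 2.2(ii) there is a fold, so $\nu(\mathcal V)=\nu(F)>0$.

Suppose next that $L_0$ is proper and not onto. Its image is closed, and both the image and its complement contain a ball. Parallel segments joining these balls cross the boundary of the image, so the boundary has positive $\mathrm{vol}_{d-1}$. Every boundary point has a preimage, and all its preimages are critical, so $f=0$ there.

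By Assumption 2.2(ii), the critical points that are not folds have a $\mathrm{vol}_{d-1}$-null image. Hence the folds that map into the boundary have positive $\nu$-measure. They are definite, because $f>0$ at the image of an indefinite fold. They have $b=0$ and are therefore visible.

**Part (c).** Condition on $A$ and the $\beta'_j$. Suppose $k\le3$ and $\nu(\mathcal V)>0$. If $d\ge2$, then $\nu$ has no atoms. So, if $d\ge2$ or $p=1$, we can choose distinct points $x_1,\dots,x_p\in\mathcal V$ in the support of $\nu|_{\mathcal V}$. Choose indices $j_i$ with $\chi_{j_i}(x_l)=1\{i=l\}$.

Given the remaining $B_j$, the vectors $\tau(x_i)$ are independent and nondegenerate Gaussian. They almost surely form a basis. Each $v\ne0$ then satisfies $\tau^\top v\ne0$ near some $x_i$, and so $J(v)>0$.

Suppose $k\ge4$. Choose nonzero $\varphi_1,\dots,\varphi_p\in C_c^\infty(\mathbb R^d)$ with disjoint supports in the interior of the image of $L_0$. Choose balls $U'_{j_i}$, each mapped into the support of $\varphi_i$, such that $\mathbb E[\chi_{j_i}(H)\nabla\varphi_i(L_0(H))]\ne0$.

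Given the remaining $B_j$, the gradients of $\mathbb E\varphi_i(L(H,\psi))$ at $\psi_0$ are independent and nondegenerate Gaussian. They almost surely form a basis. Each gradient is the covariance of $\varphi_i(Y)$ with the score. Hence no nonzero linear combination of the score vanishes, and $I$ is nonsingular. □
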